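# Safe Screening for the Expected Loss in Sparse Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The online screening rule of Liang and Poon is safe for a running empirical objective, but it may remove features needed by the minimizer of the expected loss. We give rules that, with probability $1-\delta$, never remove such a feature. They use linear memory and linear time per sample. Let $n$ be the dimension, $\kappa$ the number of saturated dual constraints and $\Delta$ the smallest slack among the others. For the LASSO and sparse logistic regression, our main rule removes every unsaturated feature after $\tilde O(\kappa/\Delta^2)$ samples. It does not know $\kappa$ or $\Delta$, and it needs no eigenvalue or incoherence condition. We also prove lower bounds for all safe procedures. The sample complexity of safe identification for the LASSO is $\min\{\kappa/\Delta^2,1/\Delta^4\}$, up to logarithmic factors. For general smooth losses, removing a feature of slack $\Delta$ takes of order $\Delta^{-4}\log(n/\delta)$ samples, up to an iterated logarithm.

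## 1 Introduction

### 1.1 Background

Given a stream of independent samples $(x_t,y_t)$ from an unknown distribution $\Lambda$ on a compact set $\mathcal X\times\mathcal Y\subset\mathbb R^n\times\mathbb R$, we want to decide which features can be dropped from the problem

$$
\min_{\beta\in\mathbb R^n}\ \big\{P(\beta)=F(\beta)+\lambda\Omega(\beta)\big\},\qquad F(\beta)=\mathbb E_{(x,y)\sim\Lambda}\big[f_y(x^\top\beta)\big].\tag{$P_\lambda$}
$$

The loss is continuous in both arguments, and we work under the following assumptions.

- **(H.1)** Each $f_y$ is convex and has an $L$-Lipschitz derivative.
- **(H.2)** $\Omega(\beta)=\sum_{g\in\mathcal G}\Omega_g(\beta_g)$, where $\mathcal G$ is a partition of the coordinates and each $\Omega_g$ is a norm. The dual norm is $\Omega^D(Z)=\max_g\Omega_g^D(Z)$, where $\Omega^D_g$ acts on the block $Z_g$.
- **(H.3)** Constants $B,G,R$ are known such that $\Omega^D(x)\le B$ almost surely, $|f_y'(z)|\le G$ for $|z|\le BR$, and $P$ has a minimizer with $\Omega(\beta)\le R$.

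For nonnegative losses one can take $R=\sup_yf_y(0)/\lambda$. Our fastest rate also uses

- **(H.4)** Each $f_y$ is $\alpha$-strongly convex on $[-BR,BR]$, for a known $\alpha>0$.

This is a condition on the scalar loss, and it holds for the squared and logistic losses. It does not make $F$ strongly convex, since $\Sigma=\mathbb E[xx^\top]$ may be singular.

#### 1.1.1 Screening and identification

Safe screening goes back to El Ghaoui et al. (2010). The gap-safe rules of Ndiaye et al. (2017) turn a duality gap into a region containing the dual solution. Their identification times for deterministic solvers were studied by Sun and Bach (2020) and Ndiaye et al. (2020).

Liang and Poon (2021) carried the gap-safe construction over to data streams, and their paper is our starting point. Their rule preserves the minimizers of a weighted empirical objective. As they point out, it need not preserve those of $(P_\lambda)$, so their implementation includes periodic checks and resets. With uniform weights, they show that the dual certificate of the empirical problem approaches that of $(P_\lambda)$ at the rate $t^{-1/4}$, with a dimension-dependent constant.

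Other work shows that particular stochastic methods eventually produce iterates with the right support. For dual averaging, see Lee and Wright (2012) and Duchi and Ruan (2021). Steinhardt et al. (2014) treat streaming linear regression under an irrepresentability condition. Dai et al. (2023) prove high-probability identification at all sufficiently late iterations when $F$ is strongly convex. Their stated identification time scales as the inverse fourth power of the dual slack, although their iterates converge at the rate $\sqrt{\log t/t}$. Both bounds depend on the condition number of $F$. These results do not provide a test, valid for every design, that a feature can be deleted permanently.

### 1.2 Our contributions

Let $\beta^\star$ be a minimizer of $(P_\lambda)$ and let $Z^\star=-\nabla F(\beta^\star)/\lambda$ be the dual certificate. We call $\Delta_g=1-\Omega_g^D(Z^\star)$ the *margin* of the group $g$. In this summary $\Omega$ is the $\ell_1$-norm, and $\lambda$ and the constants in (H.1)–(H.4) are fixed.

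1. **Safety for the expected loss.** With a new radius, the averaged certificate of Liang and Poon gives a rule that is safe for $(P_\lambda)$ at all times. It can accompany any online algorithm whose iterates stay in the ball of (H.3). With exponential weights, it removes all features of margin at least $\Delta$ after $O(\Delta^{-4}[\log(n/\delta)+\log\log(3/\Delta)])$ samples (Theorem 3.1).

2. **A rule that adapts to sparsity.** Under (H.4), a second rule does the same after $\tilde O(k/\Delta^2)$ samples, where $k\ge1$ bounds the number of features of margin below $\Delta$. The guarantee holds for all $\Delta$ at once, and $n$ enters only through logarithms. This is our main result (Theorem 3.4).

3. **Optimality.** For the Huber loss, the first bound is optimal apart from the iterated logarithm (Theorem 4.1). For the squared loss, the smaller of the two bounds is optimal up to logarithmic factors (Theorem 4.2). These lower bounds allow unlimited memory and computation.

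**Remark 1.1.** Several ingredients are known.

- The gap in Theorem 3.1 is an accuracy certificate in the sense of Nemirovski et al. (2010). Computable confidence bounds for stochastic methods appear in Lan et al. (2012) and, uniformly in time, in Aolaritei and Jordan (2025).
- The second rule uses the recursive gradient estimator of Cutkosky and Orabona (2019), as do Dai et al. (2023). Its iteration is a composite version of the one-sample Frank–Wolfe method of Zhang et al. (2019), who prove a $t^{-1/2}$ rate for the objective.
- Bounding noise in terms of excess risk is the usual localization idea; see Bartlett et al. (2005).
- Theorem 4.2 uses moment matching, following Lepski et al. (1999), Juditsky and Nemirovski (2002) and Cai and Low (2011).

The new parts are the observable sparsity-dependent radius, the $\tilde O(k/t)$ bound on the Frank–Wolfe gap that makes this radius small, and the two lower-bound constructions.

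**Paper organization.** Section 2 defines safety and records basic inequalities. Section 3 presents the two rules, and Section 4 the lower bounds. The proofs are in the appendix.

## 2 Safe screening for the expected loss

### 2.1 Normalization and margins

Replace $x$ by $x/B$, $\beta$ by $\beta/R$ and $f_y(z)$ by $f_y(BRz)/(GBR)$. Then $\lambda,L,\alpha$ become $\lambda/(GB)$, $LBR/G$, $\alpha BR/G$, and $Z^\star$ is unchanged. We therefore assume from now on that

$$B=G=R=1.$$

This forces $\alpha\le\min\{1,L\}$. We also assume $\lambda\le1$, since otherwise zero is the only minimizer. Write

$$
\mathcal B=\{\beta:\Omega(\beta)\le1\},\qquad \|h\|_\Sigma^2=\mathbb E(x^\top h)^2,\qquad \omega=\log\big(5^d|\mathcal G|\big),
$$

where $d$ is the largest group size. Note that $\|h\|_\Sigma\le\Omega(h)$, and that $\omega=\log(5n)$ for the $\ell_1$-norm. We fix a minimizer $\beta^\star\in\mathcal B$ and set $P^\star=P(\beta^\star)$.

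**Lemma 2.1.** *The function $f'_y(x^\top\beta^\star)$ is the same, $\Lambda$-almost everywhere, for all minimizers. In particular $Z^\star$ is unique. For $\beta\in\mathcal B$, put $h=\beta-\beta^\star$ and $Q(\beta)=\langle\nabla F(\beta)-\nabla F(\beta^\star),h\rangle$. Then*

$$
\Omega^D\big(\nabla F(\beta)-\nabla F(\beta^\star)\big)^2\le L\min\{Q(\beta),\,2(P(\beta)-P^\star)\}.\tag{1}
$$

*Under (H.4), moreover,*

$$
Q(\beta)\ge\alpha\|h\|_\Sigma^2,\qquad P(\beta)-P^\star\ge\frac\alpha2\|h\|_\Sigma^2+\lambda\sum_g\Delta_g\Omega_g(\beta_g).\tag{2}
$$

Optimality means $Z^\star\in\partial\Omega(\beta^\star)$. Hence $\Delta_g\in[0,1]$, and every minimizer is supported on the *saturated set*

$$\mathcal I=\{g:\Delta_g=0\}.$$

Under the usual non-degeneracy condition, $\mathcal I$ is the support of $\beta^\star$. We do not assume that condition. We write $\Delta_{\min}=\min_{g\notin\mathcal I}\Delta_g$.

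### 2.2 Safe procedures

Fix $f,\mathcal Y,\Omega,\lambda$, and call $\Lambda$ *admissible* if the normalized form of (H.3) holds. A *screening procedure* produces sets of retained groups $\mathcal G=\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$. Each $\mathcal A_t$ depends only on the first $t$ samples and, possibly, on independent randomness.

**Definition 2.2.** Let $\delta\in(0,1)$. A procedure is *$\delta$-safe* if, for every admissible $\Lambda$, with probability at least $1-\delta$ every minimizer of $(P_\lambda)$ is supported on $\mathcal A_t$ for all $t$.

Both of our rules use the standard sphere test. Given a centre $Z$ and a radius $r$ with $\Omega_g^D(Z-Z^\star)\le r$, remove $g$ if

$$\Omega_g^D(Z)<1-r.\tag{3}$$

By the triangle inequality, this test never removes a group of $\mathcal I$, and it removes $g$ whenever $2r<\Delta_g$.

## 3 Screening for online algorithms

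Section 3.1 treats general smooth losses. Section 3.2 constructs a smaller safe region under (H.4). Section 3.3 gives the resulting procedure and the main theorem.

### 3.1 A safe radius for the averaged certificate

Consider any algorithm that, before seeing $(x_t,y_t)$, chooses $\beta_t\in\mathcal B$ supported on $\mathcal A_{t-1}$. Put $\theta_t=f'_{y_t}(x_t^\top\beta_t)$. Fix weights $\mu_t\in(0,1]$ with $\mu_1=1$, and let $\eta_s^{(t)}=\mu_s\prod_{i=s+1}^t(1-\mu_i)$, so that $\sum_{s\le t}\eta^{(t)}_s=1$. The averages

$$
\bar Z_t=-\frac1\lambda\sum_{s\le t}\eta^{(t)}_s\theta_sx_s,\qquad
p_t=\sum_{s\le t}\eta_s^{(t)}\big(\theta_sx_s^\top\beta_s+\lambda\Omega(\beta_s)\big),\qquad
N_{t,g}=\sum_{s\le t}\eta_s^{(t)}\Omega_g^D(x_s)^2
$$

can be updated recursively, and only the retained coordinates need to be stored. Define

$$
\mathrm{Gap}_t=p_t+\lambda\Big(\max_{g\in\mathcal A_{t-1}}\Omega_g^D(\bar Z_t)-1\Big)_+ .
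$$

We screen at the times $t=2^j$, $j\ge1$. At such a time set

$$
u_t=\omega+\log\frac{2j(j+1)}\delta,\qquad \varepsilon_t=\Big(8u_t\sum_{s\le t}(\eta_s^{(t)})^2\Big)^{1/2},
$$

and apply (3) with centre $\bar Z_t$ and radius

$$
r_{t,g}=\frac1\lambda\Big(\sqrt{LN_{t,g}(\mathrm{Gap}_t+\varepsilon_t)_+}+\varepsilon_t\Big).\tag{4}
$$

**Theorem 3.1 (Smooth losses).** *Assume (H.1)–(H.3). With probability at least $1-\delta$, the following hold.*

*(i) $\mathcal I\subseteq\mathcal A_t$ for all $t$.*

*(ii) If $\varepsilon_t\to0$ and $\beta_t$ converges to a minimizer, then $\mathcal A_t=\mathcal I$ for all large $t$.*

*(iii) Suppose that $\mu_t=1/t$ and that $\mathrm{Gap}_t\le K/\sqrt t$ at the screening times. Then $g\notin\mathcal A_t$ at every screening time with*

$$
t>256\big(K+\sqrt{8u_t}\big)^2\max\Big\{\frac{1}{(\lambda\Delta_g)^2},\frac{L^2}{(\lambda\Delta_g)^4}\Big\}.
$$

*For the $\ell_1$-norm, the exponential weights algorithm of Appendix A.2 always satisfies the gap bound in (iii) with $K=6\sqrt{\log(2n+1)}$.*

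The condition $\varepsilon_t\to0$ holds for the weights $\mu_t=t^{-w}$, $w\in(1/2,1]$, used by Liang and Poon. Indeed, $\eta_s^{(t)}$ is then nondecreasing in $s$, so $\sum_s(\eta_s^{(t)})^2\le\mu_t$.

### 3.2 A safe radius that adapts to sparsity

The radius (4) is of order $t^{-1/4}$ because the sampling error appears under a square root. Under (H.4), we absorb this error in two ways: by curvature on the nearly saturated groups, and by dual slack on the others.

We work in epochs. During an epoch the retained set $\mathcal A$ is fixed, and all vectors and norms are restricted to it. Put $M=1+2L$. Epoch $j\ge1$ uses the parameters

$$
m=2^j,\quad \mu=\frac1m,\quad T=\lceil5m\log m\rceil,\quad u=\log\frac{2(T+2)j(j+1)}{\delta},\quad \rho_k=\sqrt{\frac{k\omega+u}m}.\tag{5}
$$

Choose any $\beta_0\in\mathcal B$, and let $Z_0$ be the average of $-f_y'(x^\top\beta_0)x/\lambda$ over $m$ fresh samples. For $t=1,\dots,T$, choose $v_{t-1}\in\mathcal B$ using the past data, draw a new sample and set

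$$
\begin{aligned}
\beta_t&=(1-\mu)\beta_{t-1}+\mu v_{t-1},\\
Z_t&=(1-\mu)Z_{t-1}-\tfrac1\lambda\big[f'_{y_t}(x_t^\top\beta_t)-(1-\mu)f'_{y_t}(x_t^\top\beta_{t-1})\big]x_t .
\end{aligned}\tag{6}
$$

The error of the gradient estimate is $w_t=-\lambda Z_t-\nabla F(\beta_t)$.

**Lemma 3.2 (Noise bound).** *Conditionally on the earlier epochs, with probability at least $1-2(T+1)e^{-u}$, the following holds. For all $0\le t\le T$, all $k\ge1$, all $S\subseteq\mathcal A$ with $|S|\le k$, and all $h$ with $\Omega(h)\le2$,*

$$
|\langle w_t,h\rangle|\le3M\rho_k\|h\|_\Sigma+6M\rho_k\,\Omega(h_{S^c})+6M\rho_k^2,
\qquad \Omega^D(w_t)\le3M(\rho_k+\rho_k^2).\tag{7}
$$

We now define the gap $\Gamma_t$ and an observed sparsity level $k_t$:

$$
\Gamma_t=\lambda\big[\Omega(\beta_t)-\langle Z_t,\beta_t\rangle+(\Omega^D(Z_t)-1)_+\big],
$$

$$
k_t=\min\Big\{k\ge1:\ \#\big\{g\in\mathcal A:\Omega_g^D(Z_t)>1-6M\rho_k/\lambda\big\}\le k\Big\}.
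$$

**Lemma 3.3 (Adaptive safe radius).** *Assume (H.1)–(H.4), $\mathcal I\subseteq\mathcal A$ and (7). Then, for any choice of the points $v_t$ and all $t\le T$,*

$$
\Omega^D(Z_t-Z^\star)\le r_t:=\frac1\lambda\Big(\sqrt{L\big(4\Gamma_t+21M^2\rho_{k_t}^2/\alpha\big)}+3M(\rho_{k_t}+\rho_{k_t}^2)\Big).\tag{8}
$$

### 3.3 Screening procedure

To make $\Gamma_t$ small we take conditional gradient steps:

$$
v_t\in\operatorname*{Argmin}_{v\in\mathcal B}\ \{\Omega(v)-\langle Z_t,v\rangle\}.\tag{9}
$$

For the $\ell_1$-norm, we can take $v_t=0$ if $\|Z_t\|_\infty\le1$. Otherwise we take the signed basis vector at a largest entry of $|Z_t|$.

> **Algorithm 1: Adaptive safe screening.** Set $\mathcal A=\mathcal G$. For $j=1,2,\dots$, while $\mathcal A\neq\emptyset$:
>
> 1. Set the parameters (5), choose $\beta_0\in\mathcal B$ and compute $Z_0$.
> 2. For $t=1,\dots,T$, update by (9) and (6), and mark each $g\in\mathcal A$ with $\Omega_g^D(Z_t)<1-r_t$.
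> 3. Remove the marked groups from $\mathcal A$.

**Theorem 3.4 (Main theorem).** *Assume (H.1)–(H.4), and let $H=LM^2/(\alpha\lambda^2)$. With probability at least $1-\delta$, Algorithm 1 has the following properties.*

*(i) No group of $\mathcal I$ is ever removed.*

*(ii) Let $\Delta\in(0,1]$ and $k=\max\{1,\#\{g:\Delta_g<\Delta\}\}$. Every group of margin at least $\Delta$ is removed by the end of the first epoch with*

$$m\ge6400\,H\Delta^{-2}(k\omega+u).\tag{10}$$

*This holds for all $\Delta$ simultaneously. The number of samples used by then is at most $Cm_\star\log m_\star$, where $C$ is an absolute constant and*

$$
m_\star=\frac{H}{\Delta^2}\Big(k\omega+\log\frac{H}{\delta\Delta}\Big).
$$

*In particular, taking $\Delta=\Delta_{\min}$ and $k=\max\{1,|\mathcal I|\}$ bounds the time after which $\mathcal A=\mathcal I$.*

**Remark 3.5.**

(i) *Cost.* For the $\ell_1$- and $\ell_{1,2}$-norms, both rules use memory and time per sample linear in the number of retained features. To find $k_t$, compute for each group the first $k$ at which it is counted, which has a closed form. Then take cumulative sums of the histogram of these values over $k\le|\mathcal A|$.

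(ii) *Objective values.* Under (10), the proof shows that the iterate with the smallest $\Gamma_t$ satisfies $P(\beta_t)-P^\star\le456M^2(k\omega+u)/(\alpha m)$. With $k=|\mathcal G|$ this bound holds in every epoch, because the margins are then not used. For comparison, Flammarion and Bach (2017) obtain an $O(n/t)$ rate for composite least squares, for the smaller quantity $\frac12\|\beta-\beta^\star\|_\Sigma^2$ and in expectation.

(iii) *Constants.* Unlike the rule of Liang and Poon, our rules use the constants of (H.3). For the logistic loss, $\alpha$ is exponentially small in the original product $BR$. The squared hinge and Huber losses do not satisfy (H.4) in general, and are covered by Theorem 3.1 only.

## 4 Lower bounds

In this section $\Omega$ is the $\ell_1$-norm, the features are numbered $0,\dots,n-1$, and $\delta\le1/8$.

### 4.1 General smooth losses

Consider the Huber loss $f_y(z)=\psi(z-y)$, where $\psi(0)=0$ and $\psi'(s)=\max\{-1,\min\{1,Ls\}\}$. Take $\mathcal Y=[0,2+1/L]$.

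**Theorem 4.1.** *Let $n\ge3$, $\lambda\le1/12$ and $0<\Delta\le\min\{1,L/(24\lambda)\}$. Suppose that a $\delta$-safe procedure satisfies $\mathbb P(0\notin\mathcal A_t)\ge1/2$ for every admissible $\Lambda$ with $\Delta_0\ge\Delta$. Then*

$$
t\ge\frac{L^2}{144^2(\lambda\Delta)^4}\log\frac{n-2}{8\delta}.
$$

For $\delta\le1/16$, this matches Theorem 3.1(iii) in $L,\lambda,\Delta,n$ and $\delta$, up to an absolute constant and the term of order $\log\log t$ in $u_t$. The hard distributions have $2$-sparse minimizers. When $n=3$ they have $|\mathcal I|=2$ and $\Delta_{\min}=\Delta$, so the rate of Theorem 3.4 is impossible under (H.1)–(H.3) alone.

### 4.2 LASSO problem

Let $f_y(z)=(z-y)^2/4$, $\mathcal Y=[-1,1]$ and $\lambda=1/8$. Here $L=\alpha=1/2$.

**Theorem 4.2.** *Let $k\ge1$, $n\ge k+2$, $J=\lceil\log_2(25k)\rceil$ and $0<\Delta\le1/(168J^2\sqrt k)$. Suppose that a $\delta$-safe procedure satisfies $\mathbb P(\mathcal A_t=\mathcal I)\ge1/2$ for every admissible $\Lambda$ with $|\mathcal I|=k+1$ and $\Delta_{\min}\ge\Delta$. Then*

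$$t\ge\frac{k}{20000\,J^3\Delta^2}.$$

**Corollary 4.3.** *Let $2\le\kappa<n$, and let $\Delta$ be smaller than a suitable absolute constant. Consider the least $t$ for which some $\delta$-safe procedure satisfies $\mathbb P(\mathcal A_t=\mathcal I)\ge1/2$ for all admissible $\Lambda$ with $|\mathcal I|\le\kappa$ and $\Delta_{\min}\ge\Delta$. Up to factors polynomial in $\log(n/(\delta\Delta))$, it equals*

$$\min\Big\{\frac{\kappa}{\Delta^2},\frac1{\Delta^4}\Big\}.$$

The upper bound is the better of Theorems 3.1 and 3.4. The lower bound is Theorem 4.2 with $k=\min\{\kappa-1,\lfloor c\Delta^{-2}/\log^4(1/\Delta)\rfloor\}$, for a small absolute constant $c>0$.

## 5 Conclusion

Features can be deleted permanently from a data stream, at linear cost per sample, with a guarantee for the expected loss. For general smooth losses the required number of samples grows as the inverse fourth power of the margin. For strongly convex scalar losses, the sparsity divided by the squared margin suffices up to logarithms, whatever the design. We have not closed the logarithmic gap in Corollary 4.3, and we do not claim that the factor $H$ in Theorem 3.4 is optimal. The constants are conservative, and the rules have not been tested numerically.

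## A Appendix

### A.1 Preliminaries

We use the following standard results.

**Smooth convex functions** (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex on $\mathbb R$ and $f'$ is $L$-Lipschitz, then

$$
(f'(a)-f'(b))^2\le L\min\big\{(f'(a)-f'(b))(a-b),\ 2[f(a)-f(b)-f'(b)(a-b)]\big\}.\tag{11}
$$

**Martingale inequalities.** Let $(Y_s)$ be a finite martingale difference sequence and let $z>0$.

- *Azuma–Hoeffding.* If, given the past, $Y_s$ lies in an interval of deterministic length $2b_s$, then $\mathbb P\big(\sum Y_s>(2z\sum b_s^2)^{1/2}\big)\le e^{-z}$.
- *Freedman (1975).* If $|Y_s|\le b$ and the conditional variances sum to at most a constant $V$, then $\mathbb P\big(\sum Y_s>\sqrt{2Vz}+2bz/3\big)\le e^{-z}$.

**Nets.** The unit sphere of any norm on $\mathbb R^p$ has a $1/2$-net of at most $5^p$ points. A linear functional that is at most $b$ on this net has absolute value at most $2b$ on the unit ball.

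**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider at most $N$ experts, $m$ rounds, and losses that are convex in the prediction and take values in $[0,1]$. The exponentially weighted average forecaster with learning rate $\sqrt{8\log N/m}$ has regret at most $\sqrt{(m/2)\log N}$ on every loss sequence.

**Proof of Lemma 2.1.** If $\beta$ is another minimizer, monotonicity of $\partial\Omega$ gives $Q(\beta)\le0$. Taking expectations in (11) then shows that $f_y'(x^\top\beta)=f_y'(x^\top\beta^\star)$ almost surely.

Since $\Omega^D(x)\le1$, the left side of (1) is at most $\mathbb E(f_y'(x^\top\beta)-f_y'(x^\top\beta^\star))^2$. Also, $\langle Z^\star,\beta^\star\rangle=\Omega(\beta^\star)$ gives

$$
P(\beta)-P^\star=\big[F(\beta)-F(\beta^\star)-\langle\nabla F(\beta^\star),h\rangle\big]+\lambda\big[\Omega(\beta)-\langle Z^\star,\beta\rangle\big].
$$

The second bracket is at least $\sum_g\Delta_g\Omega_g(\beta_g)\ge0$. Now (1) follows from (11), and (2) follows from (H.4). ∎

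### A.2 Proofs for Section 3.1

**Proof of Theorem 3.1.** Put $\theta_s^\star=f'_{y_s}(x_s^\top\beta^\star)$, $\xi_s=\theta_s^\star x_s+\lambda Z^\star$ and $h_s=\beta_s-\beta^\star$. The $\xi_s$ are independent and centred, and $h_s$ is determined before sample $s$. At a screening time $t=2^j$, write $\eta_s=\eta_s^{(t)}$.

We have $|\theta_s^\star x_s^\top h_s|\le2$, and $|\theta_s^\star x_s^\top v|\le1$ whenever $\Omega(v)=1$. Apply Azuma–Hoeffding to the first sum below, and to $\sum_s\eta_s\langle\xi_s,v\rangle$ for $v$ in a net of each group's unit sphere. This gives

$$
-\sum_s\eta_s\langle\xi_s,h_s\rangle\le\varepsilon_t,\qquad \Omega^D\Big(\sum_s\eta_s\xi_s\Big)\le\varepsilon_t,\tag{12}
$$

except with probability $(1+e^\omega)e^{-u_t}\le\delta/(j(j+1))$. We work on the event that (12) holds for all $j$, which has probability at least $1-\delta$.

*Claim (i).* Suppose inductively that $\mathcal I\subseteq\mathcal A_{t-1}$. By (11), (12) and $\langle Z^\star,h_s\rangle\le\Omega(\beta_s)-\Omega(\beta^\star)$,

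$$
\begin{aligned}
\frac1L\sum_s\eta_s(\theta_s-\theta_s^\star)^2
&\le\sum_s\eta_s\big[\theta_sx_s^\top h_s+\lambda\langle Z^\star,h_s\rangle-\langle\xi_s,h_s\rangle\big]\\
&\le p_t+\lambda\big[\langle\bar Z_t,\beta^\star\rangle-\Omega(\beta^\star)\big]+\varepsilon_t\ \le\ \mathrm{Gap}_t+\varepsilon_t .
\end{aligned}
$$

The last step uses that $\beta^\star\in\mathcal B$ is supported on $\mathcal A_{t-1}$. Moreover,

$$
\lambda(Z^\star-\bar Z_t)=\sum_s\eta_s(\theta_s-\theta_s^\star)x_s+\sum_s\eta_s\xi_s.\tag{13}
$$

Cauchy–Schwarz and (12) now give $\Omega_g^D(\bar Z_t-Z^\star)\le r_{t,g}$. Hence $\mathcal I\subseteq\mathcal A_t$.

*Claim (ii).* Let $\beta_\infty$ be the limit. Apply Lemma 2.1 to a countable dense set of minimizers. By continuity, almost surely $\theta_s^\star=f'_{y_s}(x_s^\top\beta_\infty)$ for all $s$, so $\theta_s-\theta_s^\star\to0$. Since $\max_s\eta_s^{(t)}\le\varepsilon_t\to0$, (13) gives $\bar Z_t\to Z^\star$ along the screening times. Likewise,

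$$p_t=\lambda[\Omega(\beta_\infty)-\langle\bar Z_t,\beta_\infty\rangle]+o(1)\to0.$$

Thus $\mathrm{Gap}_t\to0$ and $r_{t,g}\to0$, so every group of positive margin is eventually removed.

*Claim (iii).* Let $b=(K+\sqrt{8u_t})/\sqrt t$. Then $\lambda r_{t,g}\le\sqrt{Lb}+b$. The condition on $t$ makes each of these two terms smaller than $\lambda\Delta_g/4$, so $2r_{t,g}<\Delta_g$.

*The $\ell_1$ algorithm.* On each of the blocks $\{1,2\}$ and $(2^i,2^{i+1}]$, $i\ge1$, restart exponential weights. The experts are the zero vector and the signed basis vectors of the retained features, and $\beta_s$ is their weighted mean. The loss at step $s$ is the convex function $v\mapsto\theta_sx_s^\top v+\lambda\|v\|_1$, which takes values in $[-1,2]$ on $\mathcal B$ and is rescaled to $[0,1]$.

At a screening time, $t\,\mathrm{Gap}_t$ is the total regret, in the original scale, against the best expert of the last block. That expert is available in every earlier block. The square roots of the block lengths sum to at most $(1+\sqrt2)\sqrt t$. Therefore

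$$t\,\mathrm{Gap}_t\le3(1+\sqrt2)\sqrt{(t/2)\log(2n+1)}\le6\sqrt{t\log(2n+1)}.\qquad∎$$

### A.3 Proofs for Section 3.2

We condition on the earlier epochs and on $\beta_0$. We write $\mathbb E_{t-1}$ for expectation given everything that precedes sample $t$. If $\mathcal I\subseteq\mathcal A$, the problem restricted to $\mathcal A$ has the same minimizers as $(P_\lambda)$, and the same certificate and margins on $\mathcal A$. So Lemma 2.1 applies to it.

**Proof of Lemma 3.2.** Define

$$
\vartheta_t=f'_{y_t}(x_t^\top\beta_{t-1})+\frac{f'_{y_t}(x_t^\top\beta_t)-f'_{y_t}(x_t^\top\beta_{t-1})}{\mu},\qquad
\xi_t=\vartheta_tx_t-\mathbb E_{t-1}[\vartheta_tx_t].
$$

Since $\Omega(\beta_t-\beta_{t-1})\le2\mu$, we have $|\vartheta_t|\le M$. By (6), for any $h$ determined before sample $t$,

$$
w_t=(1-\mu)w_{t-1}+\mu\xi_t,\qquad |\langle\xi_t,h\rangle|\le2M\Omega(h),\qquad \mathbb E_{t-1}\langle\xi_t,h\rangle^2\le M^2\|h\|_\Sigma^2.\tag{14}
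$$

The vector $w_0$ is the mean of $m$ independent centred terms obeying the same two bounds. Hence $w_t$ is a combination of martingale differences with deterministic coefficients in $[0,\mu]$. The squares of these coefficients sum to at most $\mu$. This is true at $t=0$, and it persists because $(1-\mu)^2\mu+\mu^2\le\mu$.

For fixed $t,k,h$, Freedman's inequality with $z=k\omega+u$ shows that

$$
\langle w_t,h\rangle\le\|h\|_{(k)}:=\tfrac32M\big(\rho_k\|h\|_\Sigma+\rho_k^2\,\Omega(h)\big)
$$

except with probability $e^{-k\omega-u}$.

The function $\|\cdot\|_{(k)}$ is a norm, even if $\Sigma$ is singular. For each set of $k$ groups, take a $1/2$-net of the unit sphere of this norm on the corresponding coordinates. Together these nets have at most $\binom{|\mathcal G|}{k}5^{dk}\le e^{k\omega}/k!$ points. Take a union bound over these points, over $k\le|\mathcal A|$ and over $t$. With probability at least $1-(e-1)(T+1)e^{-u}$,

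$$
|\langle w_t,h\rangle|\le3M\big(\rho_k\|h\|_\Sigma+\rho_k^2\,\Omega(h)\big)
$$

for all $t$, all $k$ and all $h$ supported on at most $k$ groups. Values $k>|\mathcal A|$ are covered because $\rho_k$ increases with $k$.

Applying this to single groups gives the bound on $\Omega^D(w_t)$. For general $h$, apply it to $h_S$, using $\|h_S\|_\Sigma\le\|h\|_\Sigma+\Omega(h_{S^c})$. Then add the bound $|\langle w_t,h_{S^c}\rangle|\le\Omega^D(w_t)\Omega(h_{S^c})$. This gives (7). ∎

**Proof of Lemma 3.3.** Define

$$\phi_t(\beta)=\lambda\big[\Omega(\beta)-\langle Z_t,\beta\rangle+(\Omega^D(Z_t)-1)_+\big].$$

Then $\Gamma_t=\phi_t(\beta_t)$ and $\min_{\mathcal B}\phi_t=0$. Let $\rho=\rho_{k_t}$, and let $S$ be the set of groups counted in the definition of $k_t$, so that $|S|\le k_t$. For $\beta\in\mathcal B$,

$$
\phi_t(\beta)\ge\lambda\sum_g\big(1-\Omega_g^D(Z_t)\big)_+\Omega_g(\beta_g)\ge6M\rho\,\Omega(\beta_{S^c}).\tag{15}
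$$

Put $h=\beta_t-\beta^\star$ and $Q=Q(\beta_t)$. Since $Z^\star\in\partial\Omega(\beta^\star)$,

$$
Q=\lambda\langle Z^\star-Z_t,h\rangle-\langle w_t,h\rangle\le\Gamma_t-\phi_t(\beta^\star)+|\langle w_t,h\rangle|.
$$

By (7), by (2), and by (15) applied to both $\beta_t$ and $\beta^\star$,

$$
|\langle w_t,h\rangle|\le3M\rho\sqrt{Q/\alpha}+\Gamma_t+\phi_t(\beta^\star)+6M\rho^2 .
$$

The unknown term $\phi_t(\beta^\star)$ cancels, and we obtain

$$Q\le2\Gamma_t+\frac Q2+\frac{9M^2\rho^2}{2\alpha}+6M\rho^2.$$

As $\alpha\le1\le M$, this gives $Q\le4\Gamma_t+21M^2\rho^2/\alpha$. Finally, (1) yields $\lambda\Omega^D(Z_t-Z^\star)\le\sqrt{LQ}+\Omega^D(w_t)$, and (8) follows from (7). ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 3.4.** Consider an epoch that starts with $\mathcal I\subseteq\mathcal A$. Define $\beta_{T+1}$ by (9) and the first line of (6), which requires no further sample. Write

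$$h_t=\beta_t-\beta^\star,\qquad E_t=P(\beta_t)-P^\star,\qquad q=1-\mu/5.$$

**The good event and claim (i).** Let $Y_t=q^{T-t}\langle\xi_t,h_t\rangle$, with $\xi_t$ as in (14). The point $h_t$ is determined before sample $t$, so the $Y_t$ are martingale differences. By (14) and (2),

$$|Y_t|\le4M,\qquad \mathbb E_{t-1}Y_t^2\le2M^2q^{T-t}E_t/\alpha.$$

Take $s=\alpha/(32M^2)$, so that $|sY_t|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variable $\exp(s\sum Y_t-s^2\sum\mathbb E_{t-1}Y_t^2)$ has expectation at most one. By Markov's inequality, except with probability $e^{-u}$,

$$
\sum_{t=1}^Tq^{T-t}\langle\xi_t,h_t\rangle\le\frac1{16}\sum_{t=1}^Tq^{T-t}E_t+\frac{32M^2u}\alpha.\tag{16}
$$

The conditional probability that (7) or (16) fails is at most $2(T+2)e^{-u}=\delta/(j(j+1))$. When (7) holds, Lemma 3.3 shows that no group of $\mathcal I$ is marked. Summing over the first epoch in which a failure occurs, we find that (7), (16) and $\mathcal I\subseteq\mathcal A$ hold in all epochs with probability at least $1-\delta$. This proves (i). This event does not depend on $\Delta$, and the rest of the proof is deterministic.

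**Noise relative to the excess risk.** Fix $\Delta$ and $k$ as in (ii), and an epoch satisfying (10). Put

$$\rho=\rho_k,\qquad \zeta=24M^2\rho^2/\alpha,\qquad b=M\rho\sqrt{L/\alpha}.$$

Condition (10) says that $80b\le\lambda\Delta$. Since $b\ge M\rho$, we have $\rho\le1$ and $24M\rho\le\lambda\Delta$.

Apply (7) with $S=\{g\in\mathcal A:\Delta_g<\Delta\}$, noting that $\beta^\star_{S^c}=0$. Using $3M\rho\|h\|_\Sigma\le\frac\alpha8\|h\|_\Sigma^2+18M^2\rho^2/\alpha$ and then (2), we get

$$
|\langle w_i,h_t\rangle|\le E_t/4+\zeta\qquad(0\le i\le T,\ \ 1\le t\le T+1).\tag{17}
$$

Convexity of $F$ gives $E_t+\langle w_t,h_t\rangle\le\phi_t(\beta_t)-\phi_t(\beta^\star)\le\Gamma_t$. Together with (17), this yields

$$E_t\le\tfrac43(\Gamma_t+\zeta)\qquad(1\le t\le T).\tag{18}$$

**Descent of a perturbed objective.** Let $a_t=E_t+\langle w_{t-1},h_t\rangle$. By smoothness of the loss, convexity of $\Omega$ and $\|v_t-\beta_t\|_\Sigma\le2$,

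$$
E_{t+1}\le E_t+\mu\big[\langle\nabla F(\beta_t),v_t-\beta_t\rangle+\lambda\Omega(v_t)-\lambda\Omega(\beta_t)\big]+2L\mu^2 .
$$

Add the identity $\langle w_t,h_{t+1}\rangle=\langle w_t,h_t\rangle+\mu\langle w_t,v_t-\beta_t\rangle$. The bracket becomes $\phi_t(v_t)-\phi_t(\beta_t)$, which equals $-\Gamma_t$ by (9). Substituting the recursion (14) into $\langle w_t,h_t\rangle$, we obtain for $1\le t\le T$

$$
a_{t+1}\le a_t+\mu\big[\langle\xi_t,h_t\rangle-\langle w_{t-1},h_t\rangle-\Gamma_t+2L\mu\big].
$$

By (17), $a_t\le\frac54E_t+\zeta$, so $a_t\le qa_t+\mu(E_t/4+\zeta/5)$. Also $2L\mu\le\zeta/24$, because $\rho^2\ge\mu$. One more use of (17) gives

$$
a_{t+1}\le qa_t+\mu\big[\langle\xi_t,h_t\rangle+\tfrac12E_t-\Gamma_t+\tfrac54\zeta\big].
$$

Unroll this recursion and apply (16), noting that $32M^2\mu u/\alpha\le\frac43\zeta$. The coefficient of $E_t$ becomes $9/16$, and (18) gives $\frac9{16}E_t\le\frac34(\Gamma_t+\zeta)$. Hence

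$$
\mu\sum_{t=1}^Tq^{T-t}\big(\Gamma_t/4-2\zeta\big)\le q^Ta_1-a_{T+1}+\tfrac43\zeta .
$$

We have $E_1\le3$, so $a_1\le4+\zeta$. Since $q^T\le\mu\le1/2$ and $\zeta\ge24\mu$, it follows that $q^Ta_1\le\frac23\zeta$. By (17), $a_{T+1}\ge-\zeta$. The right side is therefore at most $3\zeta$.

The weights on the left sum to $5(1-q^T)\ge5/2$. At a time $t\in\{1,\dots,T\}$ minimizing $\Gamma_t$, we conclude, using (18) for the second bound, that

$$\Gamma_t\le13\zeta,\qquad E_t\le19\zeta.$$

**Claim (ii).** At this time $t$, (1) and (7) give

$$\lambda\Omega^D(Z_t-Z^\star)\le\sqrt{38L\zeta}+6M\rho\le37b.$$

Every $g\in\mathcal A\setminus S$ therefore satisfies

$$\Omega_g^D(Z_t)\le1-\Delta+37b/\lambda\le1-43b/\lambda.$$

None of these groups exceeds the threshold $1-6M\rho_k/\lambda$, so $k_t\le k$. Consequently,

$$\lambda r_t\le\sqrt{52\cdot24+21}\;b+6b\le42b,$$

and all groups of $\mathcal A\setminus S$ are marked.

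Finally, $u=O(\log(m/\delta))$ and $H\ge1$, so the first epoch satisfying (10) has $m=O(m_\star)$. The epochs up to and including it use $O(m\log m)$ samples in total. ∎

### A.5 Proofs for Section 4

We write $\mathbf e_i$ for the basis vectors. Independent randomization of a procedure does not change the likelihood ratios below, so the proofs cover randomized procedures.

**Proof of Theorem 4.1.** Set

$$\tau=3\lambda\Delta\le\tfrac14,\qquad \sigma=8\tau/L\le1,\qquad\gamma=2\tau\sigma=144\lambda^2\Delta^2/L\le6\lambda.$$

For $b\in[-1,1]^n$, consider the distribution that gives probability $1/3$ to each of three types of sample:

1. $y=2+1/L$, and $x$ has independent $\pm1$ entries with mean vector $b$;
2. $y=1/2$ and $x=x':=(0,1,1,\dots,1)$;
3. $y=0$ and $x=x'':=(1,0,\sigma,\dots,\sigma)$.

For $\beta\in\mathcal B$,

$$-3\nabla F(\beta)=b-\psi'\big(\langle x',\beta\rangle-\tfrac12\big)x'-\psi'\big(\langle x'',\beta\rangle\big)x''.$$

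Let $\Lambda_0$ correspond to $b=3\lambda\mathbf 1+\tau\mathbf e_0$. For $2\le i<n$, let $\Lambda_i$ correspond to $b=3\lambda\mathbf 1+\tau\mathbf e_0+\gamma\mathbf e_i$. All entries of these vectors lie in $[0,3/4]$.

*The minimizers.* Under $\Lambda_0$, take $\beta=(\tau/L)\mathbf e_0+\frac12\mathbf e_1\in\mathcal B$. Coordinates $0$ and $1$ of $-\nabla F(\beta)/\lambda$ equal one, and the others equal $1-\sigma\Delta$. Thus $\beta$ is a minimizer, and it uses feature $0$.

Under $\Lambda_i$, take $\beta=\frac14(\mathbf e_1+\mathbf e_i)$, for which $\psi'(\langle x'',\beta\rangle)=2\tau$. Coordinates $1$ and $i$ of $-\nabla F(\beta)/\lambda$ equal one, coordinate $0$ equals $1-\Delta$, and the others equal $1-\gamma/(3\lambda)\in[-1,1]$. Thus $\beta$ is a minimizer and $\Delta_0=\Delta$. In particular, all these distributions are admissible.

*Second moment bound.* The density $d\Lambda_i/d\Lambda_0$ equals $1+\gamma(x_i-3\lambda)/(1-9\lambda^2)$ on samples of type 1, and one on the other types. Under $\Lambda_0$, the product of the densities for two different indices has mean one. The square of each density has mean $1+\gamma^2/(3(1-9\lambda^2))\le e^{\gamma^2}$.

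Let $\bar{\mathbb P}$ be the average of the laws $\Lambda_i^{\otimes t}$ over $2\le i<n$. Its density with respect to $\Lambda_0^{\otimes t}$ therefore has second moment at most $1+e^{t\gamma^2}/(n-2)$. The event $\{0\notin\mathcal A_t\}$ has probability at least $1/2$ under $\bar{\mathbb P}$, and at most $\delta$ under $\Lambda_0^{\otimes t}$. By Cauchy–Schwarz,

$$\frac14\le\delta\Big(1+\frac{e^{t\gamma^2}}{n-2}\Big).$$

Since $\delta\le1/8$, this gives $e^{t\gamma^2}\ge(n-2)/(8\delta)$. ∎

The second lower bound needs a pair of priors with matching moments.

**Lemma A.1.** *For $a>0$ and an integer $J\ge1$, there are probability measures $\nu_0$ on $(0,a]$ and $\nu_1$ on $[-a,a]$ with the same first $J$ moments, such that $\nu_1\big([-a,-a/(12J^2)]\big)\ge3/4$.*

*Proof.* Let $z_i=\cos(i\pi/J)$ for $0\le i\le J$, and let $z_*=\cosh(1/J)$. Lagrange interpolation gives coefficients $l_i$ of sign $(-1)^i$ such that $p(z_*)=\sum_il_ip(z_i)$ for every polynomial $p$ of degree at most $J$.

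Taking $p=1$ gives $\sum l_i=1$. Taking the Chebyshev polynomial of degree $J$ gives $\sum|l_i|=\cosh1$. Hence the measures

$$\sum_i(l_i)_+\delta_{z_i}\qquad\text{and}\qquad\delta_{z_*}+\sum_i(l_i)_-\delta_{z_i}$$

have the same first $J$ moments and the same mass $(1+\cosh1)/2\le4/3$. Normalize them, and push them forward by $z\mapsto\frac a3\big(\frac{1+z_*}2-z\big)$. This map sends $[-1,1]$ into $(0,a]$. It sends $z_*$ to $-a(z_*-1)/6$, which lies in $[-a,-a/(12J^2)]$. ∎

**Proof of Theorem 4.2.** Put $a=42J^2\Delta/\sqrt k$, so that $ka\le1/4$. For $c\in[-a,a]^k$, let $\Lambda_c$ give probability $1/2$ to each of two types of sample:

1. $x_1,\dots,x_k$ are independent uniform signs, $x_0=-\operatorname{sign}(\sum_{i=1}^kx_i)$ with $\operatorname{sign}0=0$, $x_{k+1}=0$, and $y\in\{\pm1\}$ has conditional mean $\sum_{i=1}^kc_ix_i$;
2. $x_0=1-\Delta$, $x_1=\dots=x_{k+1}=1$ and $y=1$.

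Any further features are identically zero.

Let $X$ be a sum of $k$ independent uniform signs. By symmetry, on samples of type 1 we have $\mathbb E[x_0x_i]=-\varrho$ for $1\le i\le k$, where $\varrho=\mathbb E|X|/k$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, so $\varrho\ge1/\sqrt{3k}$.

*The minimizers.* Define $\beta^c$ by

$$\beta^c_i=(c_i)_+\quad(1\le i\le k),\qquad \beta^c_{k+1}=\tfrac12-\sum_i(c_i)_+>0,$$

with all other entries zero. The residual $y-x^\top\beta^c$ has conditional mean $-\sum_i(c_i)_-x_i$ on type 1, and it equals $1/2$ on type 2. Hence $Z=-\nabla F(\beta^c)/\lambda=4\,\mathbb E[(y-x^\top\beta^c)x]$ has entries

$$
Z_0=1-\Delta+2\varrho\sum_i(c_i)_-,\qquad Z_i=1-2(c_i)_-\ \ (1\le i\le k),\qquad Z_{k+1}=1,
$$

and its remaining entries vanish. In particular, $\beta^c$ minimizes $P$ on $\{\beta_0=0\}$. We use two consequences.

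- If all $c_i>0$, then $\beta^c$ is a global minimizer, $\mathcal I=\{1,\dots,k+1\}$ and $\Delta_{\min}=\Delta$.
- If $2\varrho\sum_i(c_i)_->\Delta$, then $Z_0>1$, so $\beta^c$ is not a global minimizer. Every minimizer then uses feature $0$.

Each $\Lambda_c$ is admissible. Indeed, the conditional variance of $y$ on type 1 gives $8F(\beta)\ge1-\|c\|_2^2\ge15/16$ for all $\beta$. On the other hand, $8P(\beta^c)\le1+\frac14+\frac12$. So every minimizer has $\ell_1$-norm at most $13/16$.

*The procedure separates two mixtures.* For $r=0,1$, let $\bar{\mathbb P}_r$ be the mixture of $\Lambda_c^{\otimes t}$ over $c\sim\nu_r^{\otimes k}$, with the priors of Lemma A.1. By hypothesis, $\bar{\mathbb P}_0(0\notin\mathcal A_t)\ge1/2$.

Under $\nu_1^{\otimes k}$, the number of indices with $c_i>-a/(12J^2)$ has mean at most $k/4$. By Markov's inequality it is at most $3k/4$ with probability at least $2/3$. In that case,

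$$2\varrho\sum_i(c_i)_-\ge\frac2{\sqrt{3k}}\cdot\frac k4\cdot\frac a{12J^2}=\frac{42}{24\sqrt3}\,\Delta>\Delta.$$

Safety therefore gives $\bar{\mathbb P}_1(0\notin\mathcal A_t)\le1/3+\delta$, and so

$$\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\ge\tfrac16-\delta\ge\tfrac1{24}.\tag{19}$$

*The mixtures are close when $t$ is small.* Suppose that $ta^2\le J/(4e)$. Fix an index $i$ and all coordinates of $c$ other than $c_i$, and let $\Lambda'$ be the distribution with $c_i=0$. Then $d\Lambda_c/d\Lambda'=1+c_i\chi$, where

$$\chi=\frac{yx_i}{1+y\sum_{l\ne i}c_lx_l}\ \text{ on type 1},\qquad\chi=0\ \text{ on type 2}.$$

Under $\Lambda'$, the variable $\chi$ has mean zero and second moment $V\le\frac12\cdot\frac43<1$.

Let $D$ be the difference of the $t$-sample likelihood ratios obtained by averaging $c_i$ over $\nu_1$ and over $\nu_0$. Write $\nu=\nu_1-\nu_0$. The moments of $\nu$ of order at most $J$ vanish, and $\binom tp\le(et/p)^p$. Hence, under $\Lambda'^{\otimes t}$,

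$$
\begin{aligned}
\mathbb E D^2&=\iint(1+zz'V)^t\,d\nu(z)\,d\nu(z')
=\sum_{p>J}\binom tpV^p\Big(\int z^p\,d\nu(z)\Big)^2\\
&\le4\sum_{p>J}\Big(\frac{e\,t\,a^2}p\Big)^p\le4\cdot4^{-J}.
\end{aligned}
$$

Changing the prior of one coordinate thus changes the law of the sample by at most $\frac12(\mathbb ED^2)^{1/2}\le2^{-J}$ in total variation. This remains true after averaging over the other coordinates. Changing the $k$ priors one at a time gives

$$\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\le k2^{-J}\le\tfrac1{25},$$

which contradicts (19). Therefore

$$t>\frac J{4ea^2}=\frac{k}{4e\cdot42^2\,J^3\Delta^2}\ge\frac k{20000\,J^3\Delta^2}.\qquad∎$$
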